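# A short proof of the optimality criterion for Linear Copositive Programming problems with immobile indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kostyukova and Tchemisova characterized the optimal solutions of a Linear Copositive Programming problem with finitely many immobile indices, without assuming the Slater condition. We give a short, self-contained proof of their criterion, including the bound on the number of multipliers. We start from approximate multipliers and subtract immobile indices from them. The vectors that remain are bounded, so one can pass to the limit. The only results quoted are the separation theorem, Carathéodory's theorem and the closedness of finitely generated cones. The same argument gives the known extension to an infinite set of immobile indices. It also gives strong duality with the regularized dual for every feasible problem with a finite optimal value.

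**KEYWORDS**
Copositive Programming, immobile index, optimality conditions, Farkas lemma, strong duality.

**Abbreviations:** LCP (Linear Copositive Programming), SIP (Semi-Infinite Programming), CQ (Constraint Qualification), KKT (Karush-Kuhn-Tucker)

**AMS CLASSIFICATION**
90C25, 90C34, 90C46

## 1. Introduction

In Linear Copositive Programming (LCP), one minimizes a linear function subject to the requirement that an affine matrix function takes its value in the cone

$$\mathcal C:=\{D\in\mathcal S(k):\ t^TDt\ge 0\ \ \forall t\in\mathbb R^k_+\},$$

where $\mathcal S(k)$ is the space of symmetric $k\times k$ matrices. Many hard quadratic and combinatorial problems can be written in this way; see the survey [1].

Under the Slater condition, the optimal solutions are characterized by the Karush-Kuhn-Tucker (KKT) conditions [2]. Without a constraint qualification (CQ), the KKT multiplier may not exist. The minimal face theory of Borwein and Wolkowicz [3] repairs this for general cones, but in an implicit form.

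An explicit criterion for LCP was obtained by Kostyukova and Tchemisova [4, Theorem 3.2]. It assumes that there are finitely many *immobile indices*, that is, normalized vectors $t$ whose constraints are active at every feasible point. Their proof applies an optimality theorem for convex Semi-Infinite Programming (SIP) from [5], stated in terms of immobility orders, and then converts the resulting multipliers to matrix form.

The finiteness assumption was removed by Kostyukova, Tchemisova and Dudina [6], and their method was developed further in [7–10]. The simplest earlier proof known to us follows this method, as summarized in [9, Section 3.2]. It has four parts:

1. The convex hull of the immobile indices is shown to be a polytope.
2. A neighbourhood of this polytope is removed from the index set and replaced by finitely many linear constraints. The feasible set is shown not to change [8, Theorem 1].
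3. A feasible point is constructed at which all the remaining semi-infinite constraints are strict.
4. A multiplier theorem for SIP problems with additional linear constraints is applied.

In this paper, we work directly with the multipliers. Separation gives approximate multipliers, and the only difficulty is that they may be unbounded. We subtract from each of them as much of every immobile index as non-negativity allows. By a difference-of-squares identity, the subtracted part contributes a term from a fixed finitely generated cone. The remaining part is bounded, since otherwise its limiting direction would be an immobile index that could still be subtracted. Thus the proof needs no immobility orders, no information on the geometry of the immobile index set, no auxiliary optimization problem, no Slater-type point and no SIP multiplier theorem.

Several ingredients have precedents. The link between exact multipliers and closedness of a cone of affine functions is classical in linear SIP [11]. Subtracting a zero of a copositive matrix until a coordinate vanishes is a device from Hildebrand's study of minimal zeros [12]. It is applied to immobile indices in Procedure DAM of [7] and, in a similar way, in the proof of [8, Theorem 2]. Removing the limiting direction from an unbounded sequence is the idea of Blum and Oettli's proof of the Frank-Wolfe theorem [13]. Our contribution is to apply the subtraction to approximate multipliers, and so to obtain the criterion in a single passage to the limit. The criterion and the extensions mentioned in the abstract are not new.

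Section 2 introduces the problem and two elementary properties of immobile indices. Section 3 contains the proof of the criterion and an example. Duality is treated in Section 4, and Section 5 concludes.

## 2. The LCP problem. Immobile indices and their properties

Let $P:=\{1,\dots,k\}$, let $e_p$, $p\in P$, be the standard basis of $\mathbb R^k$, and let $e:=\sum_{p\in P}e_p$. We write $\operatorname{supp}t:=\{p\in P:t_p\ne0\}$ and $A\bullet B:=\operatorname{trace}(AB)$. Inequalities between vectors are componentwise.

We use three standard facts about a $d$-dimensional real vector space [14, Sections 11, 17 and 19].

- **Separation.** If a point lies outside a non-empty closed convex cone, then some linear functional is non-negative on the cone and negative at the point.
- **Carathéodory's theorem.** A non-negative combination of vectors is a non-negative combination of at most $d$ of them.
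- **Closedness.** A finitely generated convex cone is closed.

Given $c\in\mathbb R^n$ and $A_0,\dots,A_n\in\mathcal S(k)$, consider the problem

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t. }\ \mathcal A(x):=A_0+\sum_{i=1}^nx_iA_i\in\mathcal C. \tag{1}$$

Its feasible set $X$ is assumed to be non-empty throughout. For $t\in\mathbb R^k_+$, define the affine function

$$g_t(x):=t^T\mathcal A(x)t,\qquad x\in\mathbb R^n.$$

Then $X=\{x: g_t(x)\ge0\ \forall t\in\mathbb R^k_+\}$, and $\alpha g_t=g_{\sqrt\alpha\,t}$ for $\alpha\ge0$. With $T:=\{t\in\mathbb R^k_+:e^Tt=1\}$, the set of immobile indices is

$$T^*:=\{t\in T:\ g_t(x)=0\ \ \forall x\in X\}.$$

The first property is well known (see, e.g., [7, Proposition 2]).

**Proposition 2.1.** *If $t\in T^*$ and $x\in X$, then $\mathcal A(x)t\ge0$, and $e_p^T\mathcal A(x)t=0$ for $p\in\operatorname{supp}t$.*

**Proof.** For $p\in P$ and $\varepsilon>0$,

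$$0\le g_{t+\varepsilon e_p}(x)=2\varepsilon\, e_p^T\mathcal A(x)t+\varepsilon^2e_p^T\mathcal A(x)e_p.$$

Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $e_p^T\mathcal A(x)t\ge0$. The second claim follows because the non-negative numbers $t_p\,e_p^T\mathcal A(x)t$ sum to $g_t(x)=0$. $\square$

The hypothesis of [4] is that $T^*$ consists of isolated points. Since $T^*$ is compact, this is the same as the following.

**Finiteness Assumption.** The set $T^*$ is finite.

Our proof uses only the following property.

**Definition 2.2.** A finite family $\{t^*(j),\,j\in J\}\subset T^*$ is *complete* if for every $t\in T^*$ there is $j\in J$ with $\operatorname{supp}t^*(j)\subset\operatorname{supp}t$.

Under the Finiteness Assumption, $T^*$ itself is a complete family, and this is the case considered in [4]. In general, one obtains a complete family by choosing one element of $T^*$ for each support that occurs in $T^*$. From now on, a complete family is fixed. If $T^*=\emptyset$, then $J=\emptyset$.

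For $j\in J$, set

$$P_{00}(j):=\{p\in P:\ e_p^T\mathcal A(x)t^*(j)>0\text{ for some }x\in X\},$$

$$\tilde L(j):=\{l\in\mathbb R^k:\ l_p\ge0,\ p\in P_{00}(j)\}.$$

These are the sets used in [4]. There, $P_{00}(j)$ consists of those $p\notin\operatorname{supp}t^*(j)$ for which $(e_p-e_s)^T\mathcal A(x)t^*(j)\ne0$ at some $x\in X$, where $s\in\operatorname{supp}t^*(j)$ is fixed. The two definitions agree by Proposition 2.1. That proposition also shows that $e_p^T\mathcal A(x)t^*(j)=0$ on $X$ for $p\notin P_{00}(j)$, and hence

$$l^T\mathcal A(x)t^*(j)\ge0\qquad\forall l\in\tilde L(j),\ \forall x\in X. \tag{2}$$

Let $Q$ be the set of affine functions of the form

$$q(x)=\gamma+2\sum_{j\in J}(l(j))^T\mathcal A(x)t^*(j),\qquad\gamma\ge0,\quad l(j)\in\mathbb R^k_+. \tag{3}$$

This convex cone is finitely generated, and therefore closed. By Proposition 2.1, its elements are non-negative on $X$.

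Let $R$ be the set of vectors $\tau\in\mathbb R^k_+$ that have a zero coordinate in each of the sets $\operatorname{supp}t^*(j)$, $j\in J$. It is a finite union of faces of $\mathbb R^k_+$, so it is closed and invariant under positive scaling. Completeness of the family says exactly that

$$R\cap T^*=\emptyset. \tag{4}$$

**Proposition 2.3.** *Every $t\in\mathbb R^k_+$ can be written as $t=\tau+\sum_{j\in J}\theta_jt^*(j)$ with $\tau\in R$ and $\theta_j\ge0$. For this $\tau$, we have $g_t-g_\tau\in Q$.*

**Proof.** Start from $t$. For each $j\in J$ in turn, subtract the largest multiple $\theta_jt^*(j)$, $\theta_j\ge 0$, that leaves the vector non-negative. After step $j$, some coordinate in $\operatorname{supp}t^*(j)$ is zero, and it stays zero in the later steps. Hence the final vector $\tau$ lies in $R$. By the symmetry of $\mathcal A(x)$,

$$g_t(x)-g_\tau(x)=(t+\tau)^T\mathcal A(x)(t-\tau)=\sum_{j\in J}\theta_j(t+\tau)^T\mathcal A(x)t^*(j),$$

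which has the form (3). $\square$

## 3. Optimality conditions for LCP problems

The criterion will follow from an exact Farkas lemma.

**Lemma 3.1.** *Every affine function $f$ on $\mathbb R^n$ that is non-negative on $X$ can be written as*

$$f=q+\sum_{s=1}^{n+1}g_{\tau(s)},\qquad q\in Q,\quad\tau(s)\in\mathbb R^k_+. \tag{5}$$

**Proof.** We work in the $(n+1)$-dimensional space of affine functions on $\mathbb R^n$.

*Approximation.* Let $G$ be the convex cone generated by the constant function $1$ and all $g_t$, $t\in\mathbb R^k_+$. The classical Farkas lemma for infinite systems [11] states that $f\in\operatorname{cl}G$; we recall its proof.

If $f\notin\operatorname{cl}G$, some linear functional $\Lambda$ is non-negative on $G$ and has $\Lambda(f)<0$. Adding to $\Lambda$ a small positive multiple of the evaluation at a point of $X$, and rescaling, we may assume that $\Lambda(1)=1$. Then $\Lambda$ is the evaluation at some $x\in\mathbb R^n$, namely the point whose coordinates are the values of $\Lambda$ on the coordinate functions. Thus $g_t(x)\ge0$ for all $t\in\mathbb R^k_+$, that is, $x\in X$. But $f(x)<0$, a contradiction.

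*Subtraction.* Choose $f_m\in G$ with $f_m\to f$. By Carathéodory's theorem, $f_m$ is the sum of a non-negative constant and $n+1$ functions $g_t$, where $t=0$ is allowed. Applying Proposition 2.3 to each of these functions gives

$$f_m=q_m+\sum_{s=1}^{n+1}g_{\tau(s,m)},\qquad q_m\in Q,\quad\tau(s,m)\in R. \tag{6}$$

*Boundedness.* Fix $s$, and suppose that $\rho_m:=e^T\tau(s,m)$ is unbounded. Along a subsequence, $\rho_m\to\infty$ and $\tau(s,m)/\rho_m\to t\in R\cap T$. At any $x\in X$, all the terms on the right of (6) are non-negative, so

$$0\le g_t(x)=\lim_m\frac{g_{\tau(s,m)}(x)}{\rho_m^2}\le\lim_m\frac{f_m(x)}{\rho_m^2}=0.$$

Hence $t\in T^*$, contrary to (4).

*Limit.* We may therefore pass to a subsequence along which $\tau(s,m)\to\tau(s)\in\mathbb R^k_+$ for every $s$. By (6), $q_m$ converges to $q:=f-\sum_sg_{\tau(s)}$, and $q\in Q$ because $Q$ is closed. $\square$

With the complete family taken to be $T^*$, the next statement is Theorem 3.2 of [4].

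**Theorem 3.2.** *Let $\{t^*(j),\,j\in J\}$ be a complete family for problem (1), for example the whole set $T^*$ if the Finiteness Assumption holds. A point $x^0\in X$ is optimal if and only if there are vectors*

$$l(j)\in\tilde L(j),\ j\in J;\qquad\tau(s)\in\mathbb R^k_+,\ s\in I,\quad|I|\le n,$$

*such that the matrix*

$$\Omega=\sum_{j\in J}\Big(l(j)(t^*(j))^T+t^*(j)(l(j))^T\Big)+\sum_{s\in I}\tau(s)(\tau(s))^T \tag{7}$$

*satisfies*

$$\Omega\bullet A_i=c_i,\quad i=1,\dots,n;\qquad\Omega\bullet\mathcal A(x^0)=0. \tag{8}$$

*If $x^0$ is optimal, the vectors $l(j)$ can be chosen in $\mathbb R^k_+$.*

**Proof.** Put $f(x):=c^T(x-x^0)$. Conditions (8) say that the affine functions $f(x)$ and $\Omega\bullet\mathcal A(x)$ have the same gradient and the same value at $x^0$. For a matrix (7), they are therefore equivalent to the identity

$$f(x)=2\sum_{j\in J}(l(j))^T\mathcal A(x)t^*(j)+\sum_{s\in I}g_{\tau(s)}(x)\qquad\forall x\in\mathbb R^n. \tag{9}$$

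If (9) holds, then $f\ge0$ on $X$ by (2), so $x^0$ is optimal.

Conversely, let $x^0$ be optimal. Lemma 3.1 gives a representation (5), with $q$ as in (3). At $x^0$, all its terms are non-negative and their sum is $f(x^0)=0$. Hence $\gamma=0$, and every $g_{\tau(s)}$ lies in the $n$-dimensional space of affine functions vanishing at $x^0$. By Carathéodory's theorem, $\sum_sg_{\tau(s)}$ is a non-negative combination of at most $n$ of these functions. Absorbing the coefficients into the vectors $\tau(s)$, we obtain (9) with $|I|\le n$ and $l(j)\in\mathbb R^k_+\subset\tilde L(j)$. $\square$

This completes the proof of the criterion. In [4, Section 5], it was conjectured that the criterion holds without the Finiteness Assumption if the $t^*(j)$ are the vertices of $\operatorname{conv}T^*$. This extension is due to [6], and it can be read off from the results above.

**Corollary 3.3.** *If $X\neq\emptyset$, then $\operatorname{conv}T^*$ is a (possibly empty) polytope, and its vertices form a complete family. Hence Theorem 3.2 holds for this family.*

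**Proof.** Take any complete family, and decompose $t\in T^*$ as in Proposition 2.3. On $X$, we have $0\le g_\tau\le g_t=0$. If $\tau\ne0$, then $\tau/e^T\tau\in R\cap T^*$, contrary to (4). So $t=\sum_j\theta_jt^*(j)$, and multiplying by $e^T$ gives $\sum_j\theta_j=1$.

Thus $\operatorname{conv}T^*=\operatorname{conv}\{t^*(j),\,j\in J\}$ is a polytope with vertices in $T^*$. Every $t\in T^*$ is a convex combination of these vertices, and $\operatorname{supp}t$ contains the support of any vertex that has a positive weight. $\square$

Let us follow the proof of Lemma 3.1 on the example from [4, Section 4]. There $n=2$, $k=3$, $c=(0,-1)^T$, and, for a fixed $a>0$,

$$g_t(x)=(a-x_2)t_1^2-x_1t_2^2-2x_2t_2t_3.$$

We have $X=\{x:x\le0\}$ and $T^*=\{e_3\}$. The point $x^0=(-1,0)^T$ is optimal, and $f(x)=-x_2$.

The function $f$ is not a sum of functions $g_t$. Indeed, comparing the constant terms and the coefficients of $x_1$ would force $t_1=t_2=0$ in every summand. So the KKT conditions fail. However, the unbounded sequence $t(m)=(0,\,1/m,\,m/2)^T$ gives

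$$g_{t(m)}(x)=-x_1/m^2-x_2\ \longrightarrow\ f(x).$$

Subtracting $(m/2)e_3$ leaves $\tau(m)=(0,\,1/m,\,0)^T\to0$, and the subtracted part is $q_m(x)=-x_2=e_2^T\mathcal A(x)e_3$. In the limit, we obtain (8) with $I=\emptyset$ and $\Omega=\frac12(e_2e_3^T+e_3e_2^T)$.

## 4. Dual formulations: the regularized dual problem

Let $\mathcal M$ be the convex cone of all matrices (7) with $l(j)\in\tilde L(j)$, $\tau(s)\in\mathbb R^k_+$ and an arbitrary finite set $I$. Consider the problem

$$\max_W\,(-W\bullet A_0)\quad\text{s.t. }\ W\bullet A_i=c_i,\ i=1,\dots,n;\quad W\in\operatorname{cl}\mathcal M. \tag{10}$$

Under the Finiteness Assumption, with the family $T^*$, this is the regularized dual problem of [4]. Strong duality is proved in [4, Proposition 4.1] when, in addition, (1) has an optimal solution. Lemma 3.1 gives directly the more general form known from later work (compare [9, Section 3.2] and the proof of [10, Proposition 3]).

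**Proposition 4.1.** *Suppose that $X\ne\emptyset$ and that $v:=\inf_{x\in X}c^Tx$ is finite. Then, for any complete family, problem (10) has the optimal value $v$, and this value is attained at a matrix from $\mathcal M$.*

**Proof.** Let $W$ be feasible in (10), and let $x\in X$. By (2) and continuity, $W\bullet\mathcal A(x)\ge0$, that is, $c^Tx\ge-W\bullet A_0$. So the optimal value of (10) is at most $v$.

Lemma 3.1, applied to $f(x)=c^Tx-v$, gives $\gamma\ge0$ and $\Omega\in\mathcal M$ such that

$$c^Tx-v=\gamma+\Omega\bullet\mathcal A(x)\qquad\forall x\in\mathbb R^n.$$

On $X$, the left-hand side has infimum zero and $\Omega\bullet\mathcal A(x)\ge0$. Hence $\gamma=0$. Comparing coefficients gives $\Omega\bullet A_i=c_i$, $i=1,\dots,n$, and $-\Omega\bullet A_0=v$. $\square$

## 5. Conclusions

We have proved the optimality criterion of [4], with the same multipliers and the same bound $|I|\le n$, from three basic facts of convexity. The structure of the copositive cone enters in two places: the inequality $\mathcal A(x)t\ge0$ for an immobile index $t$, and the subtraction in Proposition 2.3. Finiteness of $T^*$ serves only to make the cone $Q$ finitely generated. For that purpose one index per support is enough, which explains why the Finiteness Assumption can be dropped.

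As in [4], applying the criterion requires a complete family of immobile indices to be known. Our proof does not provide a way to compute one; for algorithmic approaches to regularization, see [7,9].
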